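\documentclass{article}

\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\title{A short proof of the richness bound for Arrow's single-peaked domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Markstr\"om, Riis and Zhou proved that an Arrow's single-peaked domain on $n$ alternatives has richness at most $\lfloor n/2\rfloor+1$, and that Black's single-peaked domain attains this value. We derive the bound directly from the definition, by looking at three orders and one triple of alternatives. The proof uses no induction, no maximality assumption and no structure theory.

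We also verify that the bound is sharp, and for every $n\geq 5$ we construct a domain which attains it without being single-peaked in Black's sense.
\end{abstract}

\section{Introduction}

Black \cite{black} showed that majority voting is free from cycles when all voters have single-peaked preferences along one axis. Arrow \cite{arrow} noticed that it is enough to have a separate axis for each triple of alternatives, and the domains with this weaker property are called Arrow's single-peaked domains. Slinko \cite{slinko} found a recursive decomposition of the maximal domains in this class, and showed that they allow every alternative to be ranked first.

Markstr\"om, Riis and Zhou \cite{MRZ} turned the last property into a numerical invariant. The \emph{richness} of a domain is the largest $r$ for which each alternative occurs in each of the first $r$ positions. Their main result on richness, \cite[Theorem 1 and Proposition 2]{MRZ}, is that its maximum over the Arrow's single-peaked domains on $n$ alternatives is $\lfloor n/2\rfloor+1$, the value for Black's domain. By computer they also found other maximal domains with this richness for $5\leq n\leq 9$.

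The proof of the upper bound in \cite{MRZ} has three stages. An induction along Slinko's decomposition shows that the ranks of an alternative in a maximal domain form an interval starting at 1. Next, no three alternatives can have the same interval. Finally, a second induction deletes either one or two alternatives, depending on whether the two shortest intervals are equal. More recently Tran, Tran and Tsujie \cite{TTT} established a correspondence between maximal Arrow's single-peaked domains and regular vines, which also builds on the recursive decomposition. They used it to characterise each value of the richness \cite[Theorem 5.6]{TTT}, thereby solving Problem 1 of \cite{MRZ}.

In Section \ref{sec:rich} we prove the upper bound without any of these steps. Two sets which each contain more than half of the alternatives must meet, and in an Arrow's single-peaked domain this already forces one alternative to lie in the top $\lfloor n/2\rfloor+1$ positions of every order. We then treat sharpness, and in Section \ref{sec:disc} we discuss a consequence of the proof and a counting variant.

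The argument is modelled on the textbook proof of Helly's theorem for intervals, where one picks the largest left endpoint. The principle behind it, that set systems without triangles have the Helly property, is classical in hypergraph theory, see \cite{berge}. A link between Arrow's single-peaked domains and binary matrices without triangles was found by Karpov, see \cite[Section 1.3]{TTT}. For just two orders, the threshold $\lfloor n/2\rfloor+1$ is familiar from fallback bargaining \cite{BK}. Our contribution is to recognise the richness bound as a statement of this Helly type.

\section{Notation and definitions}

The set of alternatives is $[n]=\{1,\ldots,n\}$, where $n\geq 3$. A \emph{domain} is a non-empty set of linear orders on $[n]$. Orders are written from best to worst, and the best alternative has rank 1. We let $T_k(\sigma)$ denote the set of the first $k$ alternatives in the order $\sigma$.

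Two domains are \emph{isomorphic} if they differ by a renaming of the alternatives. After such a renaming we may assume that a given domain contains the order $12\ldots n$.

A domain $D$ is an \emph{Arrow's single-peaked domain} if each triple of alternatives has a member which no order in $D$ ranks last within that triple. It is \emph{maximal} if it is not contained in a larger such domain. \emph{Black's single-peaked domain} $B_n$ consists of all orders $\sigma$ for which every $T_k(\sigma)$ is an interval of integers.

\begin{definition}[\cite{MRZ}]
A domain $D$ is \emph{$r$-rich} if each alternative receives each of the ranks $1,\ldots,r$ in some order from $D$. The \emph{richness} of $D$ is the largest $r\geq 0$ for which this holds.
\end{definition}

\section{Richness in Arrow's single-peaked domains}\label{sec:rich}

\subsection{The upper bound}

\begin{theorem}\label{thm:main}
In any Arrow's single-peaked domain $D$ on $n$ alternatives, some alternative has rank at most $\lfloor n/2\rfloor+1$ in every order. In particular, the richness of $D$ is at most $\lfloor n/2\rfloor+1$.
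\end{theorem}

\begin{proof}
Assume that $12\ldots n\in D$ and let $k=\lfloor n/2\rfloor+1$. Choose $\sigma\in D$ so that $x=\min T_k(\sigma)$ is as large as possible. We claim that $x\in T_k(\tau)$ for every $\tau\in D$.

Suppose that $x\notin T_k(\tau)$. Then $y=\min T_k(\tau)$ is smaller than $x$, so $y\notin T_k(\sigma)$. Since $2k>n$ there is some $z\in T_k(\sigma)\cap T_k(\tau)$, and $z>x$ because $z\in T_k(\sigma)\setminus\{x\}$. Within the triple $y<x<z$, the order $\sigma$ ranks $y$ last, the order $\tau$ ranks $x$ last, and the order $12\ldots n$ ranks $z$ last. This is a contradiction.
\end{proof}

\subsection{Domains attaining the bound}

For completeness we include a proof of the matching lower bound, which is \cite[Proposition 2]{MRZ}.

\begin{proposition}\label{prop:black}
The domain $B_n$ is Arrow's single-peaked and has richness $\lfloor n/2\rfloor+1$.
\end{proposition}

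\begin{proof}
If $a<b<c$ then an interval containing $a$ and $c$ also contains $b$, so $b$ is never last in this triple. Hence $B_n$ is Arrow's single-peaked and Theorem \ref{thm:main} applies.

Take an alternative $x$ and a rank $j\leq\lfloor n/2\rfloor+1$. By the symmetry $i\mapsto n+1-i$ we may assume that $x\leq\lceil n/2\rceil$, so that $m=x+j-1\leq n$. The order $m,m-1,\ldots,1,m+1,\ldots,n$ belongs to $B_n$ and gives $x$ rank $j$.
\end{proof}

Changing two orders in $B_n$ is enough to extend the computational observation from \cite{MRZ}, that the maximum is also attained by other domains, to all $n\geq 5$.

\begin{proposition}\label{prop:other}
For every $n\geq 5$ there is a maximal Arrow's single-peaked domain of richness $\lfloor n/2\rfloor+1$ which is not isomorphic to $B_n$.
\end{proposition}

\begin{proof}
Write $\omega=45\ldots n$, and form $D$ from $B_n$ by replacing $123\omega$ and $213\omega$ with $132\omega$ and $312\omega$.

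The two removed orders are the only ones in $B_n$ which place both 1 and 2 before 3, so in $D$ the alternative 3 is never last in $\{1,2,3\}$. Any other triple $a<b<c$ has $c\geq 4$, so the new orders rank $c$ last in it and $b$ is still never last. Thus $D$ is Arrow's single-peaked.

No alternative loses a rank. The new orders give 1 the ranks 1 and 2, and give each $i\geq 4$ rank $i$. The orders in $B_n$ which begin with $23$ and $32$ give 2 the ranks 1 and 2, and those which begin with $543$ give 3 rank 3. By Proposition \ref{prop:black} and Theorem \ref{thm:main}, both $D$ and any maximal Arrow's single-peaked domain containing it have richness $\lfloor n/2\rfloor+1$.

Finally, $D$ has orders beginning with $31$, $32$ and $34$, while in $B_n$ a given first alternative can be followed directly by at most two others. So $D$ is not contained in any domain isomorphic to $B_n$.
\end{proof}

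\section{Discussion}\label{sec:disc}

The value of $k$ entered the proof of Theorem \ref{thm:main} only through the existence of $z$. The same proof therefore gives the following.

\begin{corollary}\label{cor:helly}
Let $D$ be an Arrow's single-peaked domain and let $1\leq k\leq n$. If the sets $T_k(\sigma)$, $\sigma\in D$, meet pairwise then they have a common element.
\end{corollary}

For maximal domains this leads to a test for maximum richness in terms of two orders, which complements the description by vines in \cite{TTT}. Here, and only here, we use an earlier result: in a maximal Arrow's single-peaked domain the ranks of each alternative form an interval starting at 1 \cite[Proposition 1]{MRZ}.

\begin{corollary}
A maximal Arrow's single-peaked domain $D$ has richness $\lfloor n/2\rfloor+1$ if and only if $T_{\lfloor n/2\rfloor}(\sigma)$ and $T_{\lfloor n/2\rfloor}(\tau)$ are disjoint for some $\sigma,\tau\in D$.
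\end{corollary}

\begin{proof}
Let $k=\lfloor n/2\rfloor$. By the interval property, $D$ is $(k+1)$-rich exactly when no alternative lies in all the sets $T_k(\sigma)$. Now apply Corollary \ref{cor:helly} and Theorem \ref{thm:main}.
\end{proof}

We close by noting that the middle stage of the original proof can also be freed from both inductions, which gives a second self-contained proof of Theorem \ref{thm:main}. Let $w(x)$ be the largest rank which $x$ receives in $D$. Three alternatives cannot share a value of $w$, since an order giving any one of them that rank would place the other two before it. This is the idea of \cite[Lemma 2]{MRZ}, but when it is stated for the largest rank it needs neither maximality nor the interval property. With $r=\min_x w(x)$, the function $w$ takes only the values $r,\ldots,n$, each at most twice. Hence $n\leq 2(n-r+1)$, that is, $r\leq\lfloor n/2\rfloor+1$.

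\end{document}
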